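\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\wide}{\textsc{Wide}}
\newcommand{\widefull}{\textsc{Wide-Full}}
\newcommand{\scan}{\textsc{Scan}}
\newcommand{\fast}{\textsc{Fast}}
\newcommand{\lspgb}{\textsc{LS+PGB}}
\newcommand{\OPT}{\texttt{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\KL}{KL}
\renewcommand{\O}{\mathcal{O}}

\title{The Optimal Tradeoff between Rounds and Queries\\ for Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how well a monotone submodular function on $n$ elements can be maximized under a cardinality constraint $k$ with $r$ adaptive rounds and $\O(n^c)$ queries. For every $c\ge1$ and all large $r$ with $cr^2\le k$, we give an algorithm whose approximation ratio is arbitrarily close to $1-e^{-cr^2/k}$, and we prove that no algorithm does better on large ground sets. Thus $r$ rounds are worth $cr^2$ steps of the greedy algorithm. In particular, $\sqrt k$ rounds and $\O(n)$ queries give a ratio arbitrarily close to $1-1/e$ for every $n$, and the bound $\sqrt k$ is optimal including its leading constant. Earlier algorithms need either $\Omega(k)$ rounds or a number of rounds that grows with $n$. We also show that coverage functions are strictly easier: for them, $\O(k^{1/3}\log k)$ rounds suffice.
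\end{abstract}

\section{Introduction}

In this paper we determine how many steps of the greedy algorithm a given number of parallel rounds can replace. A function $f:2^N\to\mathbb R_{\ge0}$ is submodular if the contribution $f_S(a)=f(S\cup\{a\})-f(S)$ of an element can only decrease as $S$ grows, and it is monotone if contributions are nonnegative. Given value queries to such a function on $n$ elements, we want a set of at most $k$ elements whose value is close to the optimum $\OPT$. After $s\le k$ steps, greedy has value at least $(1-e^{-s/k})\OPT$~\cite{NWF78}. Its final ratio $1-1/e$ cannot be improved with polynomially many queries~\cite{NW78}.

Two resources govern the running time of an algorithm for this problem. The first is the number of queries. For fixed $\eps$, \emph{lazier-than-lazy-greedy} (\textsc{LTLG}) obtains $1-1/e-\eps$ with $\O(n)$ queries~\cite{MBKVK15}, and nearly $n$ queries are needed for any constant ratio when $k=o(n)$~\cite{PR25}. The second is \emph{adaptivity}, the number of rounds of queries, where the queries of a round may depend only on answers from earlier rounds. Greedy and \textsc{LTLG} both take $k$ rounds.

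Balkanski and Singer~\cite{BS18} showed that $\O(\log n)$ rounds suffice for a constant ratio and that $\Omega(\log n/\log\log n)$ rounds are necessary. The ratio was soon raised to $1-1/e-\eps$~\cite{BRS19,EN19,FMZ19,CQ19}, and Li, Liu and Vondr\'ak~\cite{LLV20} proved that the number of rounds must grow polynomially in $1/\eps$. Breuer, Balkanski and Singer~\cite{BBS20} made this line of work practical with \fast, which is based on adaptive sequencing~\cite{BRS19b}. Its bounds were improved by the algorithm \lspgb\ of Chen, Dey and Kuhnle~\cite{CDK21}.

\subsection{From logarithmic adaptivity to outrunning greedy}

The goal of \fast\ is to be faster than greedy and \textsc{LTLG}, and in experiments it is. Its theorem does not imply this. With the parameters used in those experiments, the proven bound on the number of rounds exceeds $10^5$, while $k$ is at most $25000$. Better constants cannot close such a gap for all inputs. Logarithmic adaptivity is logarithmic in $n$, so it loses to $k$ whenever a small solution is selected from a large enough ground set.

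The design of \fast\ raises a second issue. It repeatedly spends rounds to save queries, and the best possible rate of this exchange was not known. At one extreme, $n^k$ queries solve the problem in one round. The obvious interpolation takes $c$ greedy steps at a time by brute force, so that $r$ rounds of $n^c$ queries replace $cr$ steps. This leads to two questions. Can greedy's $k$ rounds be beaten on every ground set, with no more queries than a serial algorithm needs? What is the best ratio for a given number of rounds and queries?

\subsection{Our contribution}

We answer both questions with an algorithm called \wide\ (Theorem~\ref{thm:main}) and a matching lower bound (Theorem~\ref{thm:lower}). For $c\ge1$ and $cr^2\le k$, the best ratio that $r$ rounds and $\O(n^c)$ queries can guarantee on all ground sets is
\[
1-e^{-cr^2/k},
\]
up to a factor $1\pm\eps$, as soon as $r$ exceeds a constant that depends on $\eps$. With linearly many queries, approaching $1-1/e$ takes $(1+o(1))\sqrt k$ rounds, and reaching $1/2$ takes about $0.83\sqrt k$ rounds. Approaching $1-1/e$ in $r\le\sqrt k$ rounds takes $n^{(1+o(1))k/r^2}$ queries. The table compares algorithms with ratio $1-1/e-\eps$ for fixed $\eps$ and large $k/c$.

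\begin{center}
\begin{tabular}{llll}
 & & \emph{rounds} & \emph{queries}\\
\textsc{Greedy} & \cite{NWF78} & $k$ & $\O(nk)$\\
\textsc{LTLG} & \cite{MBKVK15} & $k$ & $\O(n)$\\
\fast & \cite{BBS20} & $\O(\log n\,\log^2\log k)$ & $\O(n\log\log k)$\\
\lspgb & \cite{CDK21} & $\O(\log n)$ & $\O(n)$\\
Theorem~\ref{thm:main}, $c=1$ & & $\sqrt k$ & $\O(n)$\\
Theorem~\ref{thm:main}, any $c\ge1$ & & $\sqrt{k/c}$ & $\O(n^c)$\\
Lower bound, large $n$ & & $(1-\O(\eps))\sqrt{k/c}$ & $\O(n^c)$
\end{tabular}
\end{center}

To our knowledge, no earlier algorithm obtains a constant ratio for all $n$ with $o(k)$ rounds and polynomially many queries. For coverage functions, a class that contains all the objectives in the experiments of~\cite{BBS20}, we go below the general lower bound and use $\O(k^{1/3}\log k)$ rounds (Theorem~\ref{thm:coverage}).

These are worst-case complexity results. We have not optimized the dependence on $\eps$, which is large, and we make no claim about practical running time. Our upper bound improves on logarithmic adaptivity when $\log n$ is large compared with $\sqrt{k/c}$. Our lower bound needs $n\ge k^{\O(r)}$. Some exponential condition of this kind is unavoidable, because $\O(\log n)$ rounds always suffice.

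\subsection{Paper organization}

Section~\ref{sec:overview} explains the ideas behind \wide, and Section~\ref{sec:algorithm} states the algorithm and its guarantee. Section~\ref{sec:lower} proves the lower bound and Section~\ref{sec:coverage} treats coverage functions. The analysis of the algorithms is in the appendix.

Logarithms are natural unless a base is shown. We assume $f(\emptyset)=0$ and $\OPT>0$, which loses no generality. We write $\OPT_j$ for the best value of at most $j$ elements, and we use the standard fact that $\OPT_i\ge(i/j)\OPT_j$ for $i\le j$. Constants in $\O(\cdot)$ are absolute in all proofs, and those in $\O_\eps(\cdot)$ depend only on $\eps$.

\section{\wide\ Overview}\label{sec:overview}

We first explain where the square root comes from, and then what is needed to obtain the optimal constant with a linear number of queries.

\paragraph{One sequence vs.\ many sequences.}
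Adaptive sequencing draws one random sequence of surviving elements, adds a prefix of it to the solution, and discards the elements whose contribution has dropped below a threshold. The prefix has to end as soon as a small fraction of the survivors has dropped, so a round may remove only that fraction.

Suppose that we draw about $n^c$ sequences instead. As long as a fraction $n^{-c/\ell}$ of the survivors remains above the threshold, one of these sequences is likely to begin with $\ell$ good elements in a row. A round therefore either adds $\ell$ elements or divides the number of survivors by $n^{c/\ell}$. The first outcome can occur $k/\ell$ times and the second $\ell/c$ times. Neither count depends on $n$, and they balance at $\sqrt{k/c}$. A similar balance between selecting and discarding gives the $\O(\sqrt n)$ rounds of Karp, Upfal and Wigderson~\cite{KUW88} for maximal independent sets. Guessing a block of a sequential process from a product distribution is also used in parallel sampling~\cite{AGR24,A25}.

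\paragraph{Discarding vs.\ reweighting.}
A discarded element returns when the threshold is lowered. The argument above therefore pays for eliminating the ground set once per threshold, and its leading constant grows as $\eps$ shrinks. \wide\ pays once in total, as follows.

\begin{itemize}
\item \textbf{A distribution replaces the set of survivors.} For every set $T$, a random element of the optimal solution contributes at least $(\OPT-f(T))/k$ on average. If our distribution $q$ falls short of this benchmark, we tilt it exponentially toward elements with high contribution until it nearly meets it. Let $I(T)$ be the relative entropy of this tilt. As in boosting by entropy projection~\cite{KW99}, the tilt brings $q$ closer to the optimal solution by $I(T)$, and the initial distance is at most $\log n$.

\item \textbf{Small tilts are simulated by sampling.} Suppose that the tilts along a sequence have total relative entropy below $c\log n$. Then $n^c$ samples from the untilted distribution contain a sequence that behaves as if all these tilts had been made (compare~\cite{CD18}). So a round that stops after $\ell$ steps has found a set $T$ with $I(T)$ at least about $c\log n/\ell$. By the Cauchy--Schwarz inequality, $r$ rounds make about $cr^2$ steps or more.
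\end{itemize}

\paragraph{Keeping the number of queries linear.}
A tilt depends on the contribution of every element. Querying these after every round would double the number of rounds and cost $nr$ queries. Three devices avoid this.

\begin{itemize}
\item \textbf{A pool of elements.} We tilt only a small sample of the elements, and we reweight the ground set a constant number of times. Alternating between a sample and a reweighting goes back to Clarkson~\cite{C95}.
\item \textbf{Checkpoints.} The sets used for tilting are nested, so the contributions of an element to them decrease. A constant number of queries then determines the new weight of the element accurately enough.
\item \textbf{Preprocessing.} Both devices need bounded contributions. We first select the few elements of very high contribution with a threshold routine, \scan, which also serves to estimate $\OPT$.
\end{itemize}

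\section{The Algorithm}\label{sec:algorithm}

The full algorithm \widefull\ (Algorithm~\ref{alg:full}) takes an accuracy $\eps$, a target number of rounds $r$, and an exponent $c\ge1$. It estimates $\OPT$ within a constant factor and runs the subroutine \wide\ on a constant number of guesses $v$. The constant $R=R(\eps)\ge\eps^{-3}$ is fixed in Appendix~\ref{sec:conventions}.

\begin{algorithm}[H]
\caption{\widefull: the full algorithm}\label{alg:full}
\begin{algorithmic}
\STATE \textbf{input} function $f$, cardinality constraint $k$, parameters $\eps,r,c$
\STATE compute $\Gamma$ with $\Gamma\le\OPT\le4R\Gamma$ (Lemma~\ref{lem:estimate})
\STATE $S_v\leftarrow\wide(v)$, in parallel for all $v=(1+\eps)^i\Gamma$ in $[\Gamma,4R\Gamma]$, $i=0,1,\dots$
\STATE \textbf{return} the set $S_v$ of highest value
\end{algorithmic}
\end{algorithm}

The parameters of \wide\ are
\begin{align*}
b&=\lceil cr\rceil, & B&=(1-4\eps)c\log n, & \theta&=B/b, & \lmax&=2\theta/\eps,\\
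M&=\lceil n^{(1-2\eps)c}\rceil, & m&=\lceil n^{\eps c}\rceil, & \Lambda&=\frac{\eps\log n}{40R}, & K&=\lceil 2R/\eps^2\rceil.
\end{align*}
Given the guess $v$, the \emph{surplus} of an element $a$ at a set $T$ is
\[
h_T(a)=\frac kv\,f_T(a)-\beta(T)+\eps,\qquad\text{where }\beta(T)=\max\{0,\,1-f(T)/v\}.
\]
For the current distribution $q$, let $\lambda(T)$ be the smallest minimizer of $\E_q[e^{\lambda h_T}]$ over $\lambda\in[0,\lmax]$, and let
\[
I(T)=-\log\E_q[e^{\lambda(T)h_T}]\ge0,\qquad
q_T(a)=q(a)\,e^{\lambda(T)h_T(a)+I(T)},\qquad
\pi(T)=I(T)+\eps\lambda(T).
\]
We call the distribution $q_T$ the \emph{tilt} at $T$, and $\pi(T)$ its \emph{progress}.

Let $S$ be the current solution. For a sequence $a_1,\dots,a_{2b}$, write $S_i=S\cup\{a_1,\dots,a_i\}$. Its \emph{stopping position} is the first $\ell\ge0$ such that
\begin{equation}\label{eq:stop}
\ell=2b,\qquad\text{or}\qquad\lambda(S_\ell)=\lmax,\qquad\text{or}\qquad\sum_{i=0}^{\ell}I(S_i)\ge B.
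\end{equation}
The sequence is \emph{good} if its stopping position satisfies
\begin{equation}\label{eq:good}
\sum_{i=0}^{\ell-1}h_{S_i}(a_{i+1})\ge-\eps b.
\end{equation}

\wide\ (Algorithm~\ref{alg:main}) begins with a call to $\scan(N,t,\kappa)$, described in Appendix~\ref{sec:scan}. This routine adds elements of contribution at least $t$ until it has $\kappa$ of them or none is left. We call a pass of the outer loop of \wide\ an \emph{epoch}, and a pass of the inner loop an \emph{iteration}. The pool $X$ is a multiset, and sequences may contain repeated elements.

\begin{algorithm}[H]
\caption{\wide: adaptive sequencing with many sequences}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{input} function $f$, cardinality constraint $k$, guess $v$ for $\OPT$, parameters $\eps,r,c$
\STATE $S\leftarrow\scan(N,\,Rv/k,\,\lceil k/R\rceil)$; \ \textbf{if} $|S|=\lceil k/R\rceil$ \textbf{then return} $S$
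\STATE $w\leftarrow$ the uniform distribution on $N$, \ $s\leftarrow0$
\LOOP
\STATE $X\leftarrow m$ independent samples from $w$, \ $q\leftarrow$ the uniform distribution on $X$, \ $y\leftarrow0$
\WHILE{$y<\Lambda$}
\STATE draw $M$ sequences, each consisting of $2b$ independent samples from $q$
\STATE in one round, query $f(S_i)$ and $f(S_i\cup\{a\})$ for all sequences, $0\le i\le2b$, and $a\in X$
\STATE choose a good sequence, with stopping position $\ell$; \ \textbf{if} there is none \textbf{then return} $S$
\STATE $T\leftarrow$ a set of largest progress among $S_0,\dots,S_\ell$
\STATE record $T[x]\leftarrow T$ for $x\in[y,\,y+\lambda(T))$
\STATE $y\leftarrow y+\lambda(T)$, \ $q\leftarrow q_T$, \ $S\leftarrow S_\ell$, \ $s\leftarrow s+\ell$
\STATE \textbf{if} $s\ge(1-\eps)cr^2$ \textbf{then return} $S$
\ENDWHILE
\STATE in one round, compute $G(a)=\frac\Lambda K\sum_{j=0}^{K-1}h_{T[j\Lambda/K]}(a)$ for all $a\in N$
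\STATE $w\leftarrow w\,e^{G}/\E_w[e^{G}]$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

Our main result holds for every size of the ground set, and its constant does not depend on $c$.

\begin{theorem}\label{thm:main}
For every $\eps>0$ there is a constant $C$ such that the following holds for all $c\ge1$, $r\ge C$ and $n\ge k\ge cr^2$. There is a randomized algorithm with at most $r$ adaptive rounds and $Cn^c$ queries that, for every monotone submodular $f$, returns a set $S$ of at most $k$ elements with
\[
\E[f(S)]\ge(1-\eps)\bigl(1-e^{-cr^2/k}\bigr)\OPT .
\]
\end{theorem}

The proof is in Appendix~\ref{sec:analysis}. Lemma~\ref{lem:good} shows by a change of measure that every iteration finds a good sequence with high probability. Lemma~\ref{lem:progress} bounds the total progress of all tilts by $(1+\O(\eps))\log n$, even though the tilts are computed on pools. Lemma~\ref{lem:rounds} deduces the number of rounds and queries, and Lemma~\ref{lem:value} shows that the solution keeps pace with greedy. When $\log n$ is much smaller than $r$, the theorem already follows from~\cite{CDK21}, and we use \widefull\ for the remaining values of $n$.

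\section{The Lower Bound}\label{sec:lower}

We now show that Theorem~\ref{thm:main} cannot be improved, even with unlimited computation and queries of any size.

\begin{theorem}\label{thm:lower}
For every $\eps>0$ there is a constant $C$ such that the following holds for all $c\ge1$, $r\ge C$, $k\ge cr^2$ and $n\ge k^{Cr}$. For every randomized algorithm with at most $r$ adaptive rounds and $n^{(1+1/C)c}$ queries, there is a monotone submodular $f$ on which its output $S$ satisfies
\[
\E[f(S)]\le(1+\eps)\bigl(1-e^{-cr^2/k}\bigr)\OPT .
\]
\end{theorem}

Both theorems remain true when $C$ is increased, and $n^{(1+1/C)c}\ge Cn^c$ in this range, so they apply to the same algorithms. The instance combines the layers of Balkanski and Singer~\cite{BS18} with the hidden optimal set of Nemhauser and Wolsey~\cite{NW78}, in a product form as in~\cite{LLV20}. We calibrate each layer so that it looks like the optimal set for exactly as many elements as an algorithm can guess in one round, which is about $cr$.

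\begin{proof}
We prove the bound with $1+\O(\eps)$ in place of $1+\eps$, for $\eps\le1/4$ and $n^{(1+\eps)c}$ queries. Let
\[
b=\lceil(1+4\eps)cr\rceil\le 3k/r,\qquad L=\lfloor(n/k)^{1/(r+1)}\rfloor .
\]
For large $C$ we have $L/(2k^3)\ge n^{1/(r+1)}/(4k^4)\ge n^{(1-\eps)/r}$.

\paragraph{The instance.}
Let $N=N_0\supset N_1\supset\dots\supset N_{r+1}=O$, where $N_j$ is a uniformly random subset of $N_{j-1}$ of size $kL^{r+1-j}$. Then $|O|=k$ and $|N_j|\le|N_{j-1}|/L$. The layers are $P_j=N_{j-1}\setminus N_j$ for $1\le j\le r+1$. Define
\[
\phi(z)=\exp\Bigl(-\frac{\min\{z,\,b+z/k\}}k\Bigr),\qquad
\psi(z)=\begin{cases}e^{-z/k}&\text{if }z\le b,\\ e^{-b/k}\bigl(1-\frac{z-b}k\bigr)&\text{if }b\le z\le k,\end{cases}
\]
and
\[
f(S)=\min\Bigl\{1-\frac bk,\ \ 1-\psi(|S\cap O|)\prod_{j=1}^{r+1}\phi(|S\cap P_j|)\Bigr\}.
\]
Both $\phi$ and $\psi$ are nonnegative, nonincreasing and convex. Before truncation at $1-b/k$, the contribution of a new element is the decrease of one factor times all the other factors, so it is nonnegative and nonincreasing in $S$. Truncation preserves monotonicity and submodularity. Since $\psi(k)\le b/k$, we have $\OPT=f(O)=1-b/k$.

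\paragraph{A round reveals one layer.}
For $1\le j\le r$, let
\[
f^{(j)}(S)=\min\Bigl\{1-\frac bk,\ \ 1-e^{-|S\cap N_j|/k}\prod_{i=1}^{j}\phi(|S\cap P_i|)\Bigr\}.
\]
This function depends only on $N_1,\dots,N_j$. We have $f(S)=f^{(j)}(S)$ if $|S\cap N_j|\le b$. We also have equality if $|S\cap P_j|\ge k^3$, because then $\phi(|S\cap P_j|)\le e^{-k}\le b/k$ and both values are $1-b/k$.

Fix the random bits of the algorithm. We may assume that it respects its limits on rounds, queries and output size whatever answers it receives. Consider the \emph{ideal run}, in which round $j$ is answered by $f^{(j)}$. The queries of round $j$ in this run depend only on $N_1,\dots,N_{j-1}$. Condition on these sets and take one such query $S$. Let $S'$ consist of $k^3+b$ elements of $S\cap N_{j-1}$, or of all of them if there are fewer. If $|S'\cap N_j|\le b$, then one of the two conditions above holds. Hence
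\[
\Pr\bigl[f(S)\ne f^{(j)}(S)\bigr]\le\binom{k^3+b}{b+1}L^{-(b+1)}\le\Bigl(\frac{2k^3}L\Bigr)^{b}\le n^{-(1-\eps)(1+4\eps)c}\le n^{-(1+2\eps)c}.
\]
By a union bound, the real run equals the ideal run except with probability $n^{-\eps c}\le1/k$.

\paragraph{The value of the output.}
The output $S$ of the ideal run depends only on $N_1,\dots,N_r$ and has at most $k$ elements. It meets $O$ with probability at most $k/L\le1/k$. If it misses $O$, then $f(S)\le1-e^{-((r+1)b+1)/k}$.

Let $\alpha=1-e^{-cr^2/k}\ge r^2/(2k)$. For large $r$ we have $(r+1)b+1\le(1+5\eps)cr^2$, so by concavity the last bound is at most $(1+5\eps)\alpha$. The expected ratio of the real run is therefore at most
\[
\frac{(1+5\eps)\alpha+2/k}{1-3/r}\le(1+\O(\eps))\alpha .
\]
This also holds on average over the random bits, so it holds for some fixed instance.
\end{proof}

\section{Coverage Functions}\label{sec:coverage}

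A coverage function has the form $f(S)=\mu(\bigcup_{a\in S}U_a)$ for sets $U_a$ and a nonnegative measure $\mu$. The algorithm sees only value queries, not the sets. This class is closed under nonnegative combinations, and it contains the functions $1-\prod_{a\in S}(1-p_a)$ with $p_a\in[0,1]$. It follows that all the objectives tested in~\cite{BBS20} are coverage functions. For their revenue objective, use the fact that $y^\alpha$ is proportional to $\int_0^\infty(1-e^{-xy})x^{-1-\alpha}dx$ when $0<\alpha<1$.

\begin{theorem}\label{thm:coverage}
For every $\eps>0$ and all $n\ge k\ge2$, there is an algorithm with $\O_\eps(k^{1/3}\log k)$ adaptive rounds and $\O_\eps(n\log k)$ queries that achieves a $1-1/e-\eps$ approximation in expectation for every coverage function.
\end{theorem}

By Theorem~\ref{thm:lower}, this is impossible for general monotone submodular functions with any fixed polynomial number of queries. The gain comes from the approximate inclusion--exclusion of Linial and Nisan~\cite{LN90}, which predicts the next $d$ steps from queries with only $\O_\eps(\sqrt d)$ new elements. The proof is in Appendix~\ref{sec:appcoverage}. We do not know whether the exponent $1/3$ is optimal.

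\appendix

\section*{Appendix}

\section{The Range of Parameters}\label{sec:conventions}

For small ground sets we use the following result.

\begin{lemma}[\cite{CDK21}]\label{lem:cdk}
For every constant $\eps>0$, \lspgb\ has $\O_\eps(\log n)$ adaptive rounds, makes $\O_\eps(n)$ queries in expectation, and achieves a $1-1/e-\eps$ approximation with probability at least $1-2/n$.
\end{lemma}

By Markov's inequality, we can make this query bound hold on every run at an additional failure probability of $\eps$. Fix $C_0=C_0(\eps)\ge1$ such that the number of rounds is at most $C_0\log n$, and set
\[
R=(20C_0)^2/\eps^3 .
\]
In Lemmas~\ref{lem:scan}--\ref{lem:value} we assume that $\eps$ is below a small absolute constant, that $r$ is sufficiently large in terms of $\eps$, and that
\begin{equation}\label{eq:range}
c\ge1,\qquad cr^2\le k\le cr^2/\eps,\qquad r\le C_0\log n .
\end{equation}
Then $n$ is large as well, and $k\le cC_0^2\log^2n/\eps$. In particular, uniformly in $c$,
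\begin{equation}\label{eq:large}
b\ge r\ge160R^2/\eps^4,\qquad 2R\lmax\le\eps^2\Lambda,\qquad\log2\le\eps^2\Lambda,\qquad kK\log(n+1)\le n^{\eps c/2}.
\end{equation}
The second inequality follows from the first, since $\theta\le(\log n)/r$.

\section{The \scan\ Subroutine}\label{sec:scan}

\subsection{Description of \scan}

\scan\ (Algorithm~\ref{alg:scan}) follows the sample-and-prune method of~\cite{KMVV13}. The difference is that it processes each sample in one round, by querying all small subsets of the sample. Its parameters are
\[
d=\lceil\sqrt{c\kappa}+c\log r\rceil,\qquad L=\lfloor n^{c/(4d)}\rfloor .
\]

\begin{algorithm}[H]
\caption{\scan}\label{alg:scan}
\begin{algorithmic}
\STATE \textbf{input} function $f$, set $X$ of at most $n$ elements, threshold $t>0$, cap $\kappa$
\STATE $A\leftarrow\emptyset$
\WHILE{$X\ne\emptyset$ and $|A|<\kappa$}
\STATE draw a sequence of $8dL$ independent uniform elements of $X$
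\STATE in one round, query $f(A\cup T)$ for every set $T$ of at most $d$ elements of the sequence
\STATE in sequence order, add each $a$ with $f_A(a)\ge t$ to $A$, until $d$ are added or $|A|=\kappa$
\STATE \textbf{if} fewer than $d$ were added and $|A|<\kappa$ \textbf{then} $X\leftarrow\{a\in X:f_A(a)\ge t\}$
\ENDWHILE
\STATE \textbf{return} $A$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of \scan}

The output satisfies $f(A)\ge t|A|$. We say that the scan \emph{fills} if $|A|=\kappa$. If it does not fill, then by submodularity every element of the input has $f_A(a)<t$.

\begin{lemma}\label{lem:scan}
Let $\kappa\le\lceil k/R\rceil$. With probability at least $1-r^{-2c}$, \scan\ uses $\O(\sqrt{\kappa/c}+\log r)=\O(\eps r)$ rounds and at most $2|X|+rn^{c/2}$ queries.
\end{lemma}

\begin{proof}
By~\eqref{eq:range}, $\sqrt{\kappa/c}\le\eps r/(20C_0)+1$. Hence $d/c\le r/(13C_0)\le(\log n)/13$. This gives $L\ge22>8e$ and $\log_Ln\le5d/c$. The number of subsets queried in one pass of the loop is at most $(8eL)^d\le L^{2d}\le n^{c/2}$.

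Call a pass \emph{wasted} if it filters $X$ and more than $|X|/L$ elements survive. Mark a draw if it is added to $A$, or if the selection has already stopped, or if at most $|X|/L$ elements of $X$ have contribution at least $t$ just before it. Given the past, each draw is marked with probability at least $1/L$. In a wasted pass, submodularity implies that only added draws are marked, so there are fewer than $d$ marks. By a Chernoff bound, a pass is wasted with conditional probability at most
\[
\Pr[\mathrm{Bin}(8dL,1/L)<d]\le e^{-3d}\le r^{-3c}.
\]

If no pass is wasted, then every pass but the last adds $d$ elements or divides $|X|$ by at least $L$. There are then at most $\kappa/d+5d/c+2=\O(\sqrt{\kappa/c}+\log r)$ passes, which is at most $r$. Each takes at most two rounds, and the filtering steps use at most $2|X|$ queries in total. A union bound over the first $r$ passes completes the proof.
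\end{proof}

\subsection{Estimating $\OPT$}

Running \wide\ on all $\O(\eps^{-1}\log k)$ guesses would cost a factor $\log k$ in queries. We avoid it by narrowing the range of guesses in stages, as in~\cite{FMZ19}. The early stages are cheap because they treat groups of elements as single elements, as in~\cite{K21}.

\begin{lemma}\label{lem:estimate}
With probability at least $1-\eps$, we can compute $\Gamma$ with $\Gamma\le\OPT\le4R\Gamma$ in $\O(\eps r)$ rounds and $\O(n^c)$ queries.
\end{lemma}

\begin{proof}
Let $\kappa=\lceil k/R\rceil$ and $W=\OPT_\kappa$, so that $W\le\OPT\le RW$. We maintain $\Gamma\le W\le\rho\Gamma$, starting from $\Gamma=\max_af(\{a\})$ and $\rho=\kappa$. The stages are $j=J,J-1,\dots,0$, where $J=\lceil\log_2r\rceil$.

In stage $j$, partition $N$ into $\lceil n/2^j\rceil$ groups of size at most $2^j$. The function $f$ induces a monotone submodular function on the groups. Run \scan\ on the groups with cap $\kappa_j=\lceil\kappa/2^j\rceil$, in parallel for the thresholds $t=2^i\Gamma/\kappa$ with $0\le i\le\lceil\log_2\rho\rceil$.
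\begin{itemize}
\item A scan that fills has value at least $\kappa_jt$ with at most $\kappa_j2^j$ elements. So $W\ge\kappa t/2^j$.
\item A scan that does not fill returns a set $A$ of fewer than $\kappa$ elements to which every element contributes less than $t$. So $f(A)\le W\le f(A)+\kappa t$.
\end{itemize}
Let $\Gamma'$ be the largest of $\Gamma$ and these lower bounds on $W$. If all scans fill, the largest threshold gives $W\le\rho\Gamma\le2^j\Gamma'$. Otherwise let $t$ be the smallest threshold whose scan does not fill. Either $\kappa t=\Gamma$ or the scan at $t/2$ fills, so $\kappa t\le2^{j+1}\Gamma'$ and $W\le2^{j+2}\Gamma'$. We continue with $\Gamma'$ and $\rho=2^{j+2}$. After the last stage, $\rho=4$.

Stage $J$ has $\O(\log(cr))$ scans, and stage $j<J$ has $j+4$. By a union bound, the conclusion of Lemma~\ref{lem:scan} holds for all of them with probability at least $1-\eps$. The number of rounds is then
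\[
1+\sum_j\O\bigl(\sqrt{\kappa_j/c}+\log r\bigr)=\O\bigl(\sqrt{\kappa/c}+\log^2r\bigr)=\O(\eps r).
\]
The filtering steps use $\O(n\log(cr)/r)+\sum_j\O((j+4)n/2^j)=\O(cn)$ queries. The subsets use $\O(rn^{c/2}\log^2(cr))$ queries. Both are $\O(n^c)$ by~\eqref{eq:range}.
\end{proof}

\section{Analysis of the Main Algorithm}\label{sec:analysis}

For every guess, the solution of \wide\ is feasible: since $2b\le4k/r$, its size is at most $\lceil k/R\rceil+(1-\eps)k+2b\le k$. In this section we fix a guess $v\le\OPT$. If the initial scan fills, it returns a set of value at least $v$. We therefore assume that it does not fill, and we denote its output by $A$.

Let $O$ be an optimal set of exactly $k$ elements, and let $u$ be the uniform distribution on $O$. For all $T\supseteq A$ and $a\in N$,
\begin{equation}\label{eq:surplus}
0\le\frac kv f_T(a)\le R,\qquad-1\le h_T(a)\le2R,\qquad\E_u[h_T]\ge\eps .
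\end{equation}
The first two statements hold because the scan did not fill. The third holds because $\sum_{o\in O}f_T(o)\ge\max\{0,\OPT-f(T)\}\ge v\beta(T)$.

\subsection{Finding a Good Sequence}

We compare sampling from $q$ with an imaginary process that tilts before every draw. That process is likely to produce a good sequence, and the stopping rule keeps it close to $q$.

\begin{lemma}\label{lem:good}
Given any history, an iteration finds a good sequence with probability at least $1-1/n$.
\end{lemma}

\begin{proof}
Fix $S$ and $q$. Whether a sequence stops at position $\ell$ depends only on $a_1,\dots,a_\ell$. Let $Q$ be the law of the stopped prefix when all elements are drawn from $q$. Let $P$ be its law when $a_{i+1}$ is drawn from $q_{S_i}$, where every tilt is taken relative to the same $q$. Write $h_i$, $\lambda_i$ and $I_i$ for the quantities at $S_i$.

For $i<\ell$ we have $\lambda_i<\lmax$. So the derivative of $\E_q[e^{\lambda h_i}]$ at its minimizer $\lambda_i$ is nonnegative, and it is zero if $\lambda_i>0$. Under $P$ and given the past, $h_i(a_{i+1})$ therefore has nonnegative mean, and $\lambda_ih_i(a_{i+1})$ has mean zero.

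The sum $Y=\sum_{i<\ell}\lambda_ih_i(a_{i+1})$ is thus a stopped martingale with at most $2b$ increments, each of absolute value at most $2R\lmax=4R\theta/\eps$. Apply Chebyshev's inequality to $Y$, and to the sum of the variables $h_i(a_{i+1})$ minus their conditional means. Since $B=b\theta$, this gives
\[
P[Y>\eps B]\le\frac{32R^2}{\eps^4b},\qquad
P\Bigl[\sum_{i<\ell}h_i(a_{i+1})<-\eps b\Bigr]\le\frac{8R^2}{\eps^2b}.
\]
Both bounds are at most $1/4$ by~\eqref{eq:large}. So the event $\mathcal E$ that the sequence is good and $Y\le\eps B$ has $P[\mathcal E]\ge1/2$.

By~\eqref{eq:stop}, $\sum_{i<\ell}I_i<B$. On $\mathcal E$, the likelihood ratio of a prefix is therefore
\[
\frac{P(a_1,\dots,a_\ell)}{Q(a_1,\dots,a_\ell)}=\exp\Bigl(Y+\sum_{i<\ell}I_i\Bigr)\le e^{(1+\eps)B}\le n^{(1-3\eps)c}.
\]
Hence $Q[\mathcal E]\ge\frac12n^{-(1-3\eps)c}$. The probability that none of the $M$ sequences is good is at most $\exp(-n^{\eps c}/2)\le1/n$.
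\end{proof}

\subsection{Adaptive Complexity and Query Complexity}

\subsubsection{The pool represents the ground set}

Let $\mathcal G$ be the family of all functions $\frac\Lambda K\sum_{j=0}^{K-1}h_{T_j}$ with $T_j\supseteq A$ and $|T_j|\le k$. Write $\E_X$ for the average over the pool $X$. A pool drawn from $w$ is \emph{representative} if $\E_w[e^G]\le2\E_X[e^G]$ for all $G\in\mathcal G$.

\begin{lemma}\label{lem:pool}
Given any history, the pool of an epoch is representative with probability at least $1-1/n$.
\end{lemma}

\begin{proof}
The family $\mathcal G$ is fixed before the pool is drawn, and it has at most $(n+1)^{kK}$ members. Each satisfies $|G|\le2R\Lambda$, so $e^G$ takes values in $[n^{-\eps/20},n^{\eps/20}]$. By a Chernoff bound, the inequality fails for a given $G$ with probability at most $\exp(-mn^{-\eps/10}/8)\le\exp(-n^{0.9\eps c}/8)$. A union bound and~\eqref{eq:large} complete the proof.
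\end{proof}

\subsubsection{The total progress}

The next lemma is the reason that \wide\ pays for $\log n$ only once.

\begin{lemma}\label{lem:progress}
As long as all pools are representative, at most $80R/\eps^2$ epochs are completed, and the total progress of the tilts chosen by \wide\ is at most $(1+\O(\eps))\log n$.
\end{lemma}

\begin{proof}
We use the potential $\KL(u\|w)=\E_u[\log(u/w)]$, which is nonnegative and initially at most $\log n$. Consider a completed epoch. Let $T_1,T_2,\dots$ be the sets it chooses, with parameters $\lambda_j$ and $I_j$, and let $\Pi=\sum_j(I_j+\eps\lambda_j)$ be its progress. We have $\Lambda\le\sum_j\lambda_j\le\Lambda+\lmax$, and in particular $\Pi\ge\eps\Lambda$.

Let $H=\sum_j\lambda_jh_{T_j}$. The distribution $q$ starts as the uniform distribution on $X$, and each tilt multiplies it by $e^{\lambda_jh_{T_j}+I_j}$. Since the final $q$ has total mass one,
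\[
\log\E_X[e^H]=-\sum_jI_j .
\]

Next we compare $H$ with the function $G$ that updates $w$. The sets $T_j$ are nested. So, as functions of $x$, the quantity $\frac kvf_{T[x]}(a)$ decreases within $[0,R]$ and $\beta(T[x])$ decreases within $[0,1]$. Hence $x\mapsto h_{T[x]}(a)$ has total variation at most $2R$. Now $G(a)$ is a Riemann sum with $K$ terms for the integral of this function over $[0,\Lambda)$, while $H(a)$ is its integral over $[0,\sum_j\lambda_j)$. By~\eqref{eq:large} and~\eqref{eq:surplus},
\[
|G(a)-H(a)|\le2R\Lambda/K+2R\lmax\le2\eps^2\Lambda\qquad\text{for all }a\in N .
\]

We have $G\in\mathcal G$, and $\E_u[G]\ge\eps\Lambda$ by~\eqref{eq:surplus}. The update of $w$ therefore decreases the potential by
\begin{align*}
\E_u[G]-\log\E_w[e^G]
&\ge\eps\Lambda-\log2-2\eps^2\Lambda+\sum_jI_j\\
&\ge\Pi-\eps\lmax-3\eps^2\Lambda\ \ge\ \Pi-4\eps^2\Lambda\ \ge\ (1-4\eps)\Pi .
\end{align*}
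So the completed epochs have total progress at most $(\log n)/(1-4\eps)$. Their number is at most $2\log n/(\eps\Lambda)=80R/\eps^2$.

Finally, $h_T\ge-1$ implies $I(T)\le\lambda(T)$. An unfinished epoch thus has progress at most $2(\Lambda+\lmax)\le\eps\log n$.
\end{proof}

\subsubsection{Counting rounds and queries}

\begin{lemma}\label{lem:rounds}
With probability at least $1-\eps$, \wide\ reaches $s\ge(1-\eps)cr^2$ within $(1+\O(\eps))r$ rounds and $\O_\eps(n^c)$ queries.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:scan}, \ref{lem:good} and~\ref{lem:pool}, the following events hold together with probability at least $1-\eps$: the initial scan meets its bounds, the first $2r$ iterations find good sequences, and the first $\lfloor80R/\eps^2\rfloor+1$ pools are representative. Assume that they do. By Lemma~\ref{lem:progress}, there are no further pools.

Every iteration, with stopping position $\ell$ and chosen set $T$, satisfies
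\begin{equation}\label{eq:balance}
\frac{\ell+1}b+\frac{\pi(T)}\theta\ge2 .
\end{equation}
This is immediate in the first case of~\eqref{eq:stop}. In the second case, $\pi(T)\ge\eps\lmax=2\theta$. In the third case, $\pi(T)\ge B/(\ell+1)=b\theta/(\ell+1)$, and we use $x+1/x\ge2$.

Sum~\eqref{eq:balance} over the first $\tau\le2r$ iterations. The stopping positions add up to at most $cr^2+2b\le(r+2)b$, and $\theta\ge(1-4\eps)(\log n)/(r+1)$. By Lemma~\ref{lem:progress},
\[
2\tau\le r+2+\frac\tau b+(1+\O(\eps))(r+1).
\]
Hence $\tau\le(1+\O(\eps))r<2r$. The algorithm must therefore return within this many iterations, and it does so because $s\ge(1-\eps)cr^2$.

Each iteration takes one round. The scan adds $\O(\eps r)$ rounds, and the updates of $w$ add at most $80R/\eps^2\le\eps r$ rounds. The iterations use at most $2rM(2b+1)(m+1)=\O(kn^{(1-\eps)c})=\O(n^c)$ queries, and the scan uses $\O(n^c)$. Each update of $w$ uses $K(n+1)$ queries, for a total of $\O_\eps(n)$.
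\end{proof}

\subsection{The Approximation}

\begin{lemma}\label{lem:value}
If \wide\ reaches $s\ge(1-\eps)cr^2$ within $2r$ iterations, then its output satisfies $f(S)\ge(1-e^{-cr^2/k}-14\eps)v$.
\end{lemma}

\begin{proof}
We may assume that $f(S)<v$ throughout. Let $\beta$ and $\beta'$ be the values of $\beta(S)$ before and after an iteration with stopping position $\ell$. The contributions in~\eqref{eq:good} telescope, and $\beta(S_i)\ge\beta'$ for $i\le\ell$. So
\[
k(\beta-\beta')\ge\ell\beta'-\eps\ell-\eps b\ge\ell\beta'-3\eps b .
\]
Since $\ell/k\le4/r\le\eps$, we have $1+\ell/k\ge e^{(1-\eps)\ell/k}$. It follows that $\beta'\le e^{-(1-\eps)\ell/k}\beta+3\eps b/k$. Combining all iterations and using $rb\le2cr^2\le2k$, the output satisfies
\[
\beta(S)\le e^{-(1-\eps)^2cr^2/k}+6\eps rb/k\le e^{-cr^2/k}+14\eps .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first obtain the ratio $1-e^{-cr^2/k}-\O(\eps)$ in expectation with $(1+\O(\eps))r$ rounds and $\O_\eps(n^c)$ queries. If $k>cr^2/\eps$, the empty set has this ratio. If $r>C_0\log n$, we use Lemma~\ref{lem:cdk}, noting that $n\ge r^2$ is large.

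Otherwise~\eqref{eq:range} holds and we run \widefull. We stop the estimate, and the run for each guess, if it is about to exceed the bounds of Lemma~\ref{lem:estimate} or Lemma~\ref{lem:rounds}; a stopped computation returns the empty set. There are $\O_\eps(1)$ guesses, so the bounds on rounds and queries hold on every run. With probability at least $1-\eps$, one guess lies in $[\OPT/(1+\eps),\OPT]$. For this guess, either the initial scan fills or Lemmas~\ref{lem:rounds} and~\ref{lem:value} apply. This gives the claimed ratio. The value of each returned set has already been queried, so choosing the best takes no further round.

Replacing $r$ by $\lfloor(1-\O(\eps))r\rfloor$ brings the number of rounds down to $r$ and changes the ratio by $\O(\eps)$. After rescaling $\eps$, we have the theorem with an additive error in place of the factor $1-\eps$.

To obtain the multiplicative form, run this algorithm with additive error $\eps^2$ and cardinality constraint $k'=\min\{k,\lceil cr^2/\eps\rceil\}$. Let $x=cr^2/k'\in[\eps/2,1]$. Then $1-e^{-x}\ge\eps/4$, so the expected value is at least $(1-4\eps)(1-e^{-x})\OPT_{k'}$. This is the required bound if $k'=k$. If $k'<k$, then $x\le\eps$, and
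\[
(1-e^{-x})\OPT_{k'}\ge(1-\eps)\,x\,\frac{k'}k\,\OPT=(1-\eps)\frac{cr^2}k\,\OPT\ge(1-\eps)\bigl(1-e^{-cr^2/k}\bigr)\OPT .
\]
Rescaling $\eps$ once more completes the proof.
\end{proof}

\section{Analysis for Coverage Functions}\label{sec:appcoverage}

The following lemma is the polynomial argument of Linial and Nisan~\cite{LN90}, applied to contributions.

\begin{lemma}\label{lem:predict}
For $d\ge2$ and $\eps\in(0,1/2)$ there is an integer $\Delta=\O(\sqrt d\log(1/\eps))$ with the following property. For every coverage function $f$, element $a$, and sets $S,T$ with $|T|\le d$, the values $f(S\cup Y)$ for $Y\subseteq T\cup\{a\}$ with $|Y|\le\Delta+1$ determine $f_{S\cup T}(a)$ up to an additive error $\frac\eps2f_S(a)$.
\end{lemma}

\begin{proof}
Let $\mathcal T_\Delta$ be the Chebyshev polynomial of degree $\Delta$, and let $p(z)=\mathcal T_\Delta(\frac{d+1-2z}{d-1})/\mathcal T_\Delta(\frac{d+1}{d-1})$. The denominator is at least $\frac12(1+2/\sqrt d)^\Delta$. For a suitable $\Delta$ as in the statement, we thus have $p(0)=1$ and $|p(z)|\le\eps/2$ on $[1,d]$.

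Let $V=U_a\setminus\bigcup_{e\in S}U_e$, and let $z(x)$ be the number of elements of $T$ that cover the point $x$. Then $\mu(V)=f_S(a)$ and $\mu(\{x\in V:z(x)=0\})=f_{S\cup T}(a)$. So $\int_Vp(z(x))\,d\mu(x)$ is within $\frac\eps2f_S(a)$ of $f_{S\cup T}(a)$.

Write $p(z)=\sum_{j\le\Delta}\alpha_j\binom zj$. The integral then equals the sum of $\alpha_{|T'|}\,\mu(V\cap\bigcap_{e\in T'}U_e)$ over all $T'\subseteq T$ with $|T'|\le\Delta$. By inclusion--exclusion, each of these measures is determined by the values $f(S\cup Y)$ for $Y\subseteq T'\cup\{a\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coverage}]
We may assume that $\eps$ is small. We may also assume that $k$ is large in terms of $\eps$, since otherwise greedy suffices. Let $d=\lceil k^{2/3}\rceil$, take $\Delta$ from Lemma~\ref{lem:predict}, and let $L=\lfloor n^{1/(4\Delta+4)}\rfloor$. If $L<9d$, then $\log n=\O_\eps(k^{1/3}\log k)$ and we use Lemma~\ref{lem:cdk}.

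Otherwise we use decreasing thresholds as in~\cite{BV14}. Start with $t=\max_af(\{a\})$, multiply $t$ by $1-\eps$ each time, and finish after the first threshold that is at most $\eps\max_af(\{a\})/k$. For each threshold, extend the current solution $S$ by running \scan\ on $N$ with these values of $d$ and $L$ and with cap $k-|S|$. We make one change to \scan. It queries only subsets of at most $\Delta+1$ elements of the sequence, and it adds an element when the estimate of Lemma~\ref{lem:predict} is at least $(1-\eps)t$. Filtering still uses exact contributions.

\paragraph{The approximation.}
At threshold $t$ all contributions are at most $t/(1-\eps)\le2t$, so the estimates have error at most $\eps t$. Every added element therefore contributes at least $(1-2\eps)t$, which is at least $1-3\eps$ times the largest contribution. If $k$ elements are added, the usual analysis of greedy gives the ratio $1-e^{-(1-3\eps)}$. If fewer are added, all final contributions are below $\eps\OPT/k$, so $f(S)\ge(1-\eps)\OPT$.

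\paragraph{Rounds and queries.}
Every examined element of contribution at least $t$ is added. As in Lemma~\ref{lem:scan}, a pass is therefore wasted with probability at most $e^{-3d}$. If no pass is wasted, then at most $k/d$ passes add $d$ elements, and each of the $\O_\eps(\log k)$ thresholds has at most $\log_Ln+2=\O(\Delta)$ other passes. This is $\O_\eps(k^{1/3}\log k)$ passes in total. By a union bound, none of them is wasted with probability at least $1-\eps$, and we stop the algorithm if one is.

A pass queries at most $(8dL+1)^{\Delta+1}\le L^{2\Delta+2}\le\sqrt n$ subsets. Filtering uses $\O(n)$ queries per threshold. The total is $\O_\eps(n\log k)$, and rescaling $\eps$ completes the proof.
\end{proof}

\end{document}
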